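# The computational limit of high-dimensional mean regression with asymmetric and heteroscedastic errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse mean regression with skewed, heteroscedastic errors is usually fitted by a penalized robust loss with a diverging robustification parameter. When the errors have only $k\in(1,2)$ moments, the standard guarantee is $\sqrt s(\log p/n)^{1-1/k}$. We ask how far a computable estimator can improve on it. The covariates are bounded and their linear combinations have $q\ge2$ moments. The conditional $k$-th error moment has $r\ge1$ moments. The minimax rate is $(s\log p/n)^{1-1/k}$ for all $q$ and $r$. Under a planted biclique conjecture of Brennan and Bresler, this rate is attainable in polynomial time **if and only if $1/q+1/r\le1$**. Beyond this boundary we identify the best polynomial-time rate, up to a factor $n^{o(1)}$, and show that the Huber Lasso attains it. The matching lower bound holds under that conjecture for a range of sample sizes. It holds for all $s\ll n\le s^2$ under an extension of the conjecture, and unconditionally for statistical query algorithms. For $r=1$, $q=2$ and $k\ge4/3$, it shows that the standard guarantee is the computational limit at every polynomial sample size. The hard instances have nearly isotropic binary covariates and no contamination.

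## 1 Introduction

When errors are skewed and their distribution changes with the covariates, a robust loss no longer targets the conditional mean. Fan, Li and Wang (2017) removed this bias by letting the parameter of the Huber loss diverge. Sun, Zhou and Fan (2020) extended the method to errors with $k\in(1,2)$ moments. Luo and Gao (2019) treated a general class of losses and penalties, which they call PRAM estimators. For an $s$-sparse coefficient vector, the last two papers obtain

$$\|\hat\beta-\beta^*\|_2\lesssim\sqrt s\,(\log p/n)^{1-1/k}.\tag{1}$$

Heteroscedasticity enters through $m(x)=E(|\varepsilon|^k\mid x)$. Fan et al. and Luo and Gao assume $E\,m(x)^2<\infty$, together with sub-Gaussian linear combinations of the covariates, after weighting in the latter case. The fixed-design result of Sun et al. uses bounded covariates and only the average of $m$. These results leave open whether (1) is optimal, and which assumptions a better rate would need.

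We answer both questions for bounded covariates. Suppose their linear combinations have $q$ moments and $E\,m(x)^r<\infty$.

1. Statistically, $q$ and $r$ do not matter. The minimax rate is always smaller than (1) by the factor $s^{1/k-1/2}$ (Theorem 1).
2. Computationally, they decide the problem. Under a planted biclique conjecture, the minimax rate is attainable in polynomial time exactly when $1/q+1/r\le1$ (Corollary 1). For $q=2$, this is the condition $E\,m(x)^2<\infty$.
3. Beyond the boundary, the Huber loss with the Lasso penalty matches our computational lower bound (Theorems 2 and 3).
4. Learning leverage weights from the residuals gives consistency as soon as $n\gg s^2\log p$. This determines, for all $(k,q,r)$, the sample size at which efficient estimation becomes possible (Corollary 2).

Theorem 3 is the main contribution. Its proof builds an exactly specified mean regression model in which heteroscedastic skewness does the work of an adversary.

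**Related Works:** The rate $(d/n)^{1-1/k}$ in dimension $d$ is known without sparsity, for sub-Gaussian designs (Sun et al., 2020) and for designs with four moments (Tajdini et al., 2026). The latter paper assumes that $m$ is bounded, and points out that the lower bound of Sun et al. carries no dependence on dimension. Li and Neykov (2026) give minimax results for heavy-tailed sparse regression with Gaussian design. Zhou et al. (2026) give an efficient sparse estimator under weak moments of both design and error. We use the minimax rate only as a benchmark.

The computational lower bounds for regression that are closest to ours rely on ill-conditioned designs (Zhang, Wainwright and Jordan, 2014) or on contamination (Diakonikolas, Kong and Stewart, 2019; Brennan and Bresler, 2020). Our instances have neither. Hiding a direction by matching moments is an idea of Diakonikolas, Kane and Stewart (2017), and Diakonikolas et al. (2019) applied it conditionally on the response. Our reduction uses the Gaussianization of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018), and a form of the dense Bernoulli rotations of Brennan and Bresler (2020). The new ingredient is a cancellation across many response scales that preserves $E(\varepsilon\mid x)=0$ and meets the moment constraints with equality in the exponent.

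Section 2 sets up the model. Section 3 gives the upper and lower bounds, Section 4 the weighted estimator, and Section 5 the remaining questions. The Appendix contains the construction and all proofs.

**Notation:** $P_n$ is the empirical average, $\|\cdot\|_{L_q}$ is the $L_q$ norm of a random variable, and $t_\pm=\max(\pm t,0)$. We write $\mathbf 1_S$ for the indicator vector of $S$, and $\phi,\Phi$ for the standard normal density and distribution function. The constants $c,C>0$ may depend on all fixed parameters, but not on $n$, $s$ or $p$.

## 2 The model and the estimator

### 2.1 Model settings

We observe $n$ independent copies of $(x,y)$, where

$$y=x^T\beta^*+\varepsilon,\qquad \beta^*\in\mathbb R^p,\qquad\|\beta^*\|_0\le s.$$

Fix $1<k\le2$, $2\le q<\infty$, $1\le r<\infty$, $0<\kappa\le1/2$ and $K\ge\sqrt q$.

**Assumption 1 (Covariate Assumptions).** $\|x\|_\infty\le1$, and for every $u\in\mathbb R^p$,
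$$E|x^Tu|\ge\kappa\|u\|_2,\qquad\|x^Tu\|_{L_q}\le K\|u\|_2 .$$

**Assumption 2 (Error Assumptions).** $E(\varepsilon\mid x)=0$, and $m(x)=E(|\varepsilon|^k\mid x)$ satisfies $\|m(x)\|_{L_r}\le1$.

Let $\mathcal P$ be the class of these laws. For $r=1$, the moment condition says only that $E|\varepsilon|^k\le1$. Throughout, we put

$$h=\frac{s\log p}{n},\qquad\delta=\Big(\frac1q+\frac1r-1\Big)_+ .$$

Note that $q\delta\le1$ and $r\delta\le1/2$.

### 2.2 The HA-Lasso estimator

Let $\ell_\alpha$ be the Huber loss, with derivative $\psi_\alpha(t)=\max\{-\alpha,\min(t,\alpha)\}$. In the terminology of Luo and Gao, the HA-Lasso is

$$\hat\beta\in\arg\min_\beta\ \big\{P_n\ell_\alpha(y-x^T\beta)+\lambda\|\beta\|_1\big\}.\tag{2}$$

This is a convex program.

## 3 Statistical and Computational Properties

### 3.1 Estimation Consistency

We begin with the rate available when computation is unrestricted.

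**Theorem 1.** *Let $h\le c$ and $p\ge\max(s^2,C)$. Some estimator has $\ell_2$ error at most $Ch^{1-1/k}$ with probability at least $1-C/p$, for every law in $\mathcal P$. Every estimator has error at least $ch^{1-1/k}$ with probability at least $1/2$, for some law in $\mathcal P$.*

The estimator in Theorem 1 searches over all supports. To describe what (2) achieves, define

$$G=\min\big\{s^{q\delta/2},\,h^{-r\delta/(1-2r\delta)}\big\},\qquad\mathcal R=\min\big\{1,\;G^{2/k-1}h^{1-1/k}\big\}.\tag{3}$$

An entry of a minimum that involves division by $1-2r\delta$ is omitted when $r\delta=1/2$.

**Theorem 2.** *Let*
$$B(\alpha)=\alpha^{1-k}\min\{\alpha^{kr},s^{q/2}\}^{\delta}+\alpha^{1-k/2}\sqrt h .$$
*There are constants $\alpha_*$ and $C_1$ such that the following holds for $h\le c$. If $\alpha_*\le\alpha\le(n/\log p)^{1/k}$ and $\lambda=2C_1B(\alpha)/\sqrt s$, then for every law in $\mathcal P$, with probability at least $1-C/p$,*
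$$\|\hat\beta-\beta^*\|_2\le CB(\alpha),\qquad\|\hat\beta-\beta^*\|_1\le C\sqrt s\,B(\alpha).$$
*In particular, $\|\hat\beta-\beta^*\|_2\le C\mathcal R$ if we take $\alpha=(G^2/h)^{1/k}$ when $\mathcal R<1$, and $\alpha=\alpha_*$ otherwise.*

Three cases illustrate (3).

| Assumptions | Rate $\mathcal R$ |
|---|---|
| $1/q+1/r\le1$, or $k=2$ | $h^{1-1/k}$ |
| $r=1,\ q=2$ | $\min\{1,\ \sqrt s(\log p/n)^{1-1/k}\}$ |
| $r=1,\ q>2$ | $\min\{1,\ h^{(1-1/k-1/q)/(1-2/q)},\ \sqrt s(\log p/n)^{1-1/k}\}$ |

**Remark 1.** The second row recovers the bound of Sun et al. (2020). When $\delta=0$, the choice $\alpha=(n/(s\log p))^{1/k}$ is smaller than the one behind (1), and it makes the HA-Lasso minimax optimal.

### 3.2 Computational Lower Bounds

We now show that the factor $G^{2/k-1}$ cannot be removed by another loss, penalty or algorithm.

The *partite biclique problem* concerns a binary matrix with $p$ columns, whose rows are divided into known parts. Under the null hypothesis, all entries are independent fair bits. Under the alternative, we choose one uniform row in each part and a uniform set $S$ of $s$ columns, and set the entries where they meet to one.

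**Assumption 3 (Hardness Assumptions).** Suppose that, for some $c>0$, the number of rows is between $p^c$ and $p^{1/c}$, $s\le p^{1/2-c}$, and the reciprocals of the part sizes sum to at most $p^{-c}$. Then no randomized polynomial-time test has total error probability at most $1/3$ for all large $p$, in the following case:

- **(a)** the parts have equal sizes;
- **(b)** the parts have arbitrary sizes.

Version (a) follows from the $k$-BPC conjecture of Brennan and Bresler (2020, Conjecture 2.3). Version (b) is a stronger assumption that they do not state. Wherever we use (b), we also prove an unconditional bound for statistical query algorithms. Such an algorithm submits functions $g(x,y)\in[0,1]$ to the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). The oracle may return any value within
$$\max\{1/n,\sqrt{Eg(1-Eg)/n}\}$$
of $Eg$. As usual for reductions, we allow real arithmetic and sampling from explicit univariate densities; see Ma and Wu (2015) for discretization.

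Let $n=\lfloor s^a\rfloor$ and $p=\lceil s^{a'}\rceil$, with $a>1$ and $a'>2$ fixed. An estimator *attains* a rate if, for all large $s$ and all laws in $\mathcal P$, its $\ell_2$ error is at most that rate with probability at least $3/4$. For $k<2$ and $\delta>0$, put

$$b=\min\Big\{\frac{r}{q(1-2r\delta)},\ \frac{k-1}{q\delta(2-k)}\Big\}.$$

**Theorem 3.** *Let $1<k<2$ and $1/q+1/r>1$.*

*(i) Suppose Assumption 3(a) holds. For every $a<2$ there is $c>0$ such that no polynomial-time estimator attains $n^ch^{1-1/k}$. If $a\le1+1/(1+2b)$, none attains $n^{-\zeta}\mathcal R$, for any $\zeta>0$.*

*For the next two statements, suppose that*
$$a\le2,\qquad\text{or}\qquad r=1\ \text{ and }\ k\ge4/3.\tag{4}$$

*(ii) Under Assumption 3(b), no polynomial-time estimator attains $n^{-\zeta}\mathcal R$, for any $\zeta>0$.*

*(iii) Unconditionally, no algorithm making polynomially many queries to $\mathrm{VSTAT}(n)$ attains $n^{-\zeta}\mathcal R$, for any $\zeta>0$.*

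*All three statements hold even if $x\in\{-1,1\}^p$.*

Theorems 1, 2 and 3(i) give the dichotomy.

**Corollary 1.** *Let $1<k<2$ and $1<a<2$, and suppose Assumption 3(a) holds. A polynomial-time estimator attains a constant multiple of the minimax rate if and only if $1/q+1/r\le1$.*

The hard instance works as follows. The response takes values $0,\pm\alpha_0,\dots,\pm\alpha_J$, with $\alpha_l$ increasing geometrically. Ordinary observations with $|y|=\alpha_0$ are positively correlated with $x^T\beta^*$. A rarer group with higher leverage takes the same response values with the opposite correlation, and the two cancel exactly. To keep its conditional mean correct, this group sometimes takes the values $\pm\alpha_1$. The correlation so created is cancelled by a still rarer group, and so on. Only the last value keeps its correlation, and it is too rare to be useful. The condition $\delta>0$ is what lets this sequence continue within the moment constraints.

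**Remark 2.** If only $E|\varepsilon|^k\le1$ is known, then $\delta=1/q>0$, so no finite number of covariate moments closes the gap. For $q=2$, $r=1$ and $k\ge4/3$, parts (ii) and (iii) show that (1) is the computational limit wherever it is smaller than one. Increasing $n$ polynomially never removes the factor $s^{1/k-1/2}$.

## 4 Implementation with learned weights

For $k<4/3$, the rate $\mathcal R$ can equal one even when $n\gg s^2$. In that range the bound of Theorem 2 can be improved. Luo and Gao use Mallows weights based on a matrix fixed in advance. We learn the matrix from the residuals, within the set

$$\mathcal M=\Big\{M\succeq0:\ \operatorname{tr}M\le1,\ \sum_{j,l}|M_{jl}|\le s\Big\}.$$

This is the sparse PCA relaxation of d'Aspremont et al. (2007), which Balakrishnan et al. (2017) used for outlier removal.

Put $\tau=s^2\log p/n$ and $\alpha=\tau^{-1/(2k)}$. The procedure has two steps.

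1. Compute the HA-Lasso $\beta^0$ with parameter $\alpha_*$. Let $\mathcal B=\{\beta:\|\beta-\beta^0\|_2\le R,\ \|\beta-\beta^0\|_1\le R\sqrt s\}$, where $R$ is the constant error bound from Theorem 2.
2. For $j=0,\dots,pn^2-1$, let $M_j$ maximize the concave function
$$P_n\big[|\psi_\alpha(y-x^T\beta^j)|\log(1+x^TMx)\big]$$
over $\mathcal M$. With $\Pi_{\mathcal B}$ the Euclidean projection, set
$$g_j=P_n\Big[\frac{\psi_\alpha(y-x^T\beta^j)\,x}{1+x^TM_jx}\Big],\qquad\beta^{j+1}=\Pi_{\mathcal B}\Big(\beta^j+\frac{g_j}{\alpha pn}\Big).$$
Return the average $\bar\beta$ of these $\beta^j$.

**Theorem 4.** *If $\tau\le c$, then for every law in $\mathcal P$, with probability at least $1-C/p$,*
$$\|\bar\beta-\beta^*\|_2\le C\tau^{(1-1/k)/8}.$$

Reading off from (3) when $\mathcal R=1$, and combining Theorems 2–4, gives the following.

**Corollary 2.** *Let $1<k<2$, and define*
$$a_*=\begin{cases}1,&r\delta<1-1/k,\\[2pt]\min\Big\{2,\ 1+\dfrac{q\delta(2-k)}{2k-2}\Big\},&\text{otherwise.}\end{cases}$$
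*If $a>a_*$, a polynomial-time estimator attains $n^{-c}$ for some $c>0$. If $1<a<a_*$, no such rate is attainable with polynomially many queries to $\mathrm{VSTAT}(n)$, or in polynomial time under Assumption 3(b).*

For $q=2$ and $r=1$, we get $a_*=\min\{2,k/(2k-2)\}$. Without computational constraints, every $a>1$ suffices.

## 5 Discussion

An integrability condition on the conditional error moment may look like a convenience for bounding the truncation bias. For errors of infinite variance, it marks the limit of what can be computed. On either side of that limit, a suitably tuned Huber Lasso is optimal in the ranges covered by Theorem 3. Redescending losses and concave penalties may bring other benefits there, but they cannot improve the worst-case exponent in polynomial time.

The lower bounds are sharp only up to $n^{o(1)}$, and those against all polynomial-time algorithms are conditional. It is open whether Assumption 3(a) implies 3(b). For $\delta>0$ and $n\gg s^2$, we have not determined the exact rate when $r>1$ or $k<4/3$. Our upper bounds assume bounded covariates and use the model parameters for tuning.

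## Appendix

### A. Establishing the hard instance

In this section $1<k<2$, $\delta>0$, condition (4) holds, and $s$ is large. Fix $0<\zeta<1/(2a)$ and put $\eta=n^{-\zeta}$. Let $L=2^J$, with $J\ge0$ an integer, satisfy

$$L\le\min\{\sqrt{\eta s},\,(n/s)^b\}.\tag{5}$$

Define
$$\theta_0=L^{q\delta(2/k-1)}(s/n)^{1-1/k},\qquad\theta=\eta^4\theta_0 .$$

**Theorem 5.** *There is a pair $(\xi,y)$, in which $y$ takes $O(\log n)$ values, each with probability at least $n^{-2}$, with the following properties.*

*(a) $|\xi|\le CL$, $E\xi^2\le C\eta\log n$, and*
$$E\big[E(\xi\mid y)^2\big]\le\frac{\eta s}{n},\qquad E\big[E(\xi^2\mid y)^2\big]\le\frac{\eta s^2}{n}.\tag{6}$$

*(b) For $|S|=s$, let $x=\operatorname{sign}(\mathbf g+\xi\mathbf 1_S/\sqrt s)$, where $\mathbf g\sim N(0,I_p)$ is independent of $(\xi,y)$. The law $P_S$ of $(x,y)$ is within total variation distance $n^{-2}$ of a law in $\mathcal P$ that has the same covariates and $\beta^*=\theta\mathbf 1_S/\sqrt s$.*

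**Proof.**

**Step 1: scales.** For $0\le l\le J$, put
$$L_l=2^l,\qquad\alpha_l=\Big(\frac{L_l^{q\delta}}{\theta_0}\Big)^{1/(k-1)},\qquad\rho_l=\begin{cases}L_l^{-q},&a\le2,\\ \alpha_l^{-k},&a>2,\end{cases}\qquad\Lambda_l=\frac{\theta_0}{\rho_lL_l}.$$

We have $\alpha_J^k=L^{2q\delta}n/s\le n$. By (5) and the definition of $b$, both $\theta_0\le1$ and $L^{q/r}\le\alpha_J^k$. In particular $\alpha_0\ge1$. The inequality
$$L_l^{q/r}\le\alpha_l^k$$
therefore holds at $l=0$ and $l=J$. Both sides are geometric in $l$, so it holds for all $l$.

Now $q\delta+q-1=q/r$, and $a>2$ forces $r=q\delta=1$. Substitution gives, in both cases,

$$\rho_lL_l^q\le1,\qquad\Lambda_l\le\alpha_l,\qquad\rho_l^{1/r}\Lambda_l\alpha_l^{k-1}=1.\tag{7}$$

We also have

$$\theta_0^2\alpha_J^{k-2}=\frac sn,\qquad\theta_0^2L_l^2\alpha_l^{k-2}\le\frac{s^2}n,\qquad\rho_lL_l^2\le\frac s{\sqrt n}.\tag{8}$$

The equality follows from the value of $\alpha_J$.

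For the middle inequality it again suffices to check the endpoints. At $l=J$, use $L^2\le s$. At $l=0$, the left side is $\theta_0^{k/(k-1)}$. If $a\le2$, this is at most $1\le s^2/n$. If $a>2$, it equals $L^{(2-k)/(k-1)}s/n$, which is at most $L^2s/n$ because $k\ge4/3$.

The last inequality follows from (7) if $a\le2$. If $a>2$, use
$$(\rho_lL_l^2)^2\le\alpha_l^{-k}L_l^4=\theta_0^2L_l^2\alpha_l^{k-2}.$$

Finally, $\rho_l/\rho_{l+1}$ and $\alpha_{l+1}/\alpha_l$ are constants greater than one.

**Step 2: covariates.** Take disjoint events $\mathcal E_0,\dots,\mathcal E_J$ with probabilities $\eta\rho_l$. Their complement has probability $\rho_\varnothing\ge1-2\eta$, and there we set $\nu=0$. On $\mathcal E_l$, set $\nu=\nu_0+z$, with $z$ uniform on $[-\eta,\eta]$. The center $\nu_0$ is $0$ for $l=0$, and is $\pm L_l$ with a fair sign for $l\ge1$.

Define $\xi$ by
$$2\Phi(\xi/\sqrt s)-1=\tanh(\nu/\sqrt s).$$
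Then $\xi$ is an odd function of the symmetric variable $\nu$. Since $|\nu|\le\sqrt s$, we have $c|\nu|\le|\xi|\le C|\nu|$. By (7) and (8),

$$E\xi^2\le C\eta(J+1)\min\{1,s/\sqrt n\}.\tag{9}$$

Given $\nu$, the coordinates of $x$ are independent signs, with mean $\tanh(\nu/\sqrt s)$ on $S$ and mean zero elsewhere. Let $u$ be a unit vector. When $\nu=0$, the Khintchine inequalities give $E|x^Tu|\ge3^{-1/2}$ and $\|x^Tu\|_{L_q}\le\sqrt{q-1}$. The events $\mathcal E_l$ contribute at most $C\sum_l\eta\rho_lL_l^q=o(1)$ to $E|x^Tu|^q$. Hence Assumption 1 holds.

**Step 3: a linear conditional mean.** Let $t=\mathbf 1_S^Tx/\sqrt s$. We construct an odd function $\mu=\mu(\nu)$ such that

$$|\mu|\le\frac{C}{\eta^2\rho_lL_l}\ \text{ on }\mathcal E_l,\qquad\|E(\mu\mid x)-t\|_{L_4}\le n^{-3}.\tag{10}$$

Given $\nu$, the density of $x$ with respect to the uniform law is
$$f_\nu=\exp\{\nu t-Z(\nu)\},\qquad Z(\nu)=s\log\cosh(\nu/\sqrt s).$$
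It satisfies

$$tf_\nu=Z'(\nu)f_\nu+\partial_\nu f_\nu.\tag{11}$$

For each center $\nu_0$, define a linear functional on smooth functions on $[-\eta,\eta]$ by
$$\mathcal T_{\nu_0}g=E_z\big[Z'(\nu_0+z)g(z)+g'(z)\big]+1\{\nu_0=0\}\frac{\rho_\varnothing}{\eta\rho_0}\,g'(0).$$

Fix an integer $D>7/\zeta$. Let $H_{\nu_0}$ be the unique polynomial of degree at most $D$ such that $E_z[H_{\nu_0}g]=\mathcal T_{\nu_0}g$ for all polynomials $g$ of degree at most $D$. Set $\mu=H_{\nu_0}(z)$ on $\bigcup_l\mathcal E_l$, and $\mu=0$ elsewhere. Uniqueness gives $H_{-\nu_0}(-z)=-H_{\nu_0}(z)$, so $\mu$ is odd.

By rescaling and equivalence of norms, polynomials of degree at most $D$ satisfy
$$\sup|g|+\eta\sup|g'|\le C(E_zg^2)^{1/2}.$$
Since $|Z'(\nu)|\le|\nu|$, it follows that
$$\sup|H_{\nu_0}|\le C\Big(|\nu_0|+\frac1\eta+\frac{1\{\nu_0=0\}}{\eta^2\rho_0}\Big).$$
This proves the first part of (10), because $\rho_lL_l^2\le1$.

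Let $\pi_{\nu_0}$ be the probability that one of the $\mathcal E_l$ occurs with center $\nu_0$. Put $g_{\nu_0}(z)=f_{\nu_0+z}(x)$, and let $f$ be the marginal density of $x$. By (11) and $g_0'(0)=t$,
$$tf=\sum_{\nu_0}\pi_{\nu_0}\mathcal T_{\nu_0}g_{\nu_0},\qquad E(\mu\mid x)f=\sum_{\nu_0}\pi_{\nu_0}E_z[H_{\nu_0}g_{\nu_0}].$$

The two functionals agree on the Taylor polynomial of $g_{\nu_0}$ of degree $D$. The coefficients in $\mathcal T_{\nu_0}$, and $\sup|H_{\nu_0}|$, are at most $n^3$. Thus
$$\big|E_z[H_{\nu_0}g_{\nu_0}]-\mathcal T_{\nu_0}g_{\nu_0}\big|\le Cn^3\eta^D\sup|g_{\nu_0}^{(D+1)}|.$$

Each derivative of $Z$ of order at least two is bounded uniformly in $s$. Hence
$$|\partial_\nu^{D+1}f_\nu|\le C(1+|t-Z'(\nu)|)^{D+1}f_\nu .$$
If $|\nu'-\nu|\le1$, then $|Z'(\nu')-Z'(\nu)|\le1$, and convexity of $Z$ gives $f_{\nu'}\le e^{|t-Z'(\nu)|}f_\nu$. Therefore
$$\sup|g_{\nu_0}^{(D+1)}|\le C\,E_z\big[e^{2|t-Z'(\nu_0+z)|}f_{\nu_0+z}\big].$$
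Summing over the centers,
$$|E(\mu\mid x)-t|\le Cn^3\eta^D\,E\big(e^{2|t-Z'(\nu)|}\mid x\big).$$

Given $\nu$, the variable $t-Z'(\nu)$ is centered and sub-Gaussian with parameter one. By Jensen's inequality, the last conditional expectation has bounded $L_4$ norm. This completes (10).

**Step 4: cancellation across scales.** Define
$$F_l=\sum_{j\le l}E[\xi\mu1_{\mathcal E_j}],\qquad e_l=\frac{\xi1_{\mathcal E_l}}{E[\xi^21_{\mathcal E_l}]}\quad(1\le l\le J),$$
with $F_{-1}=0$ and $e_0=e_{J+1}=0$. For $0\le l\le J$, put
$$d_l=\theta\big(\mu1_{\mathcal E_l}+F_{l-1}e_l-F_le_{l+1}\big).$$

These are odd functions of $\nu$. Since $E[\xi e_l]=1$ for $1\le l\le J$,

$$\sum_ld_l=\theta\mu,\qquad E[\xi d_l]=0\ \ (l<J),\qquad E[\xi d_J]=\theta F_J.\tag{12}$$

By (10), $|F_l|\le C(J+1)/\eta$. Also $|e_l|\le C/(\eta\rho_lL_l)$. Hence

$$|d_l|\le C(J+1)\eta^2\Lambda_l\le\eta\Lambda_l.\tag{13}$$

Moreover, $d_l$ vanishes outside $\mathcal E_l\cup\mathcal E_{l+1}$, where $\mathcal E_{J+1}=\emptyset$. This event has probability at most $2\eta\rho_l$, and $|\xi|\le CL_l$ on it.

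Given $\nu$, draw $y$ independently of $x$, with
$$P(y=\pm\alpha_l\mid\nu)=\frac{(d_l)_\pm}{\alpha_l}+\eta\alpha_l^{-k},$$
and $y=0$ otherwise. By (7) and (13), the displayed probabilities sum to $O(\eta)$. Each is at least $\eta/n\ge n^{-2}$. By (12), $E(y\mid\nu)=\theta\mu$.

Symmetry gives $E[\xi1\{y=0\}]=0$ and
$$E[\xi1\{y=\pm\alpha_l\}]=\pm\frac{E[\xi d_l]}{2\alpha_l}.$$
By (12), only $l=J$ contributes. Using (8),
$$E\big[E(\xi\mid y)^2\big]\le\frac{\theta^2F_J^2\alpha_J^{k-2}}{\eta}\le C(J+1)^2\eta^5\frac sn\le\frac{\eta s}n.$$

Next, (13) gives
$$E[\xi^21\{y=\pm\alpha_l\}]\le C\eta^2\frac{\theta_0L_l}{\alpha_l}+\eta\alpha_l^{-k}E\xi^2.$$
Square this, divide by $P(y=\pm\alpha_l)\ge\eta\alpha_l^{-k}$, and sum. Including the value $y=0$, and using (8) and (9), we get
$$E\big[E(\xi^2\mid y)^2\big]\le C\eta^3\sum_l\theta_0^2L_l^2\alpha_l^{k-2}+C(E\xi^2)^2\le\frac{\eta s^2}n.$$
This proves (a).

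**Step 5: exact specification.** By (10), the discrepancy $\Delta(x)=E(y\mid x)-\theta t$ has $L_4$ norm at most $n^{-3}$. Let $I$ be an independent Bernoulli variable with mean $n^{-2}$, and put
$$y'=y-n^2I\Delta(x).$$
Then $P(y'\ne y)\le n^{-2}$, and $E(y'\mid x)=\theta t$ exactly.

By Jensen's inequality, (13) and (7),
$$\|E(|y|^k\mid x)\|_{L_r}\le\|E(|y|^k\mid\nu)\|_{L_r}\le\sum_l\big(\|d_l\|_{L_r}\alpha_l^{k-1}+2\eta\big)\le4\eta(J+1).$$

The error $\varepsilon=y'-\theta t$ satisfies
$$m(x)\le C\big\{E(|y|^k\mid x)+n^{2k-2}|\Delta(x)|^k\big\}.$$
Since $\delta>0$ implies $r<2$, we have $kr<4$, and so $\|m\|_{L_r}=o(1)$. Thus Assumption 2 holds, which proves (b). $\square$

### B. Proofs

By the Paley–Zygmund inequality, Assumption 1 implies

$$P(|x^Tu|\ge\kappa\|u\|_2/2)\ge c_0:=\kappa^2/(4K^2).\tag{14}$$

Assumption 2 implies

$$E\psi_\alpha(\varepsilon)^2\le\alpha^{2-k},\qquad|E(\psi_\alpha(\varepsilon)\mid x)|\le\min\{\alpha,\alpha^{1-k}m(x)\}.\tag{15}$$

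We use three standard inequalities.

**(T1)** Let $\mathcal F$ be a class of $\{-1,0,1\}$-valued functions with VC-subgraph dimension at most $Cs\log p$, and let $|g|\le\Lambda$. With probability at least $1-1/p$,
$$\sup_{f\in\mathcal F}|P_ngf-Egf|\le C(\|g\|_{L_2}\sqrt h+\Lambda h).$$
This combines Theorem 2.14.1 of van der Vaart and Wellner (1996) with Talagrand's inequality. It applies to signs and slabs defined by $2s$-sparse linear forms.

**(T2)** Let $\varphi(\cdot,\cdot;\varepsilon)$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\mathbb R^2$, and let $\varrho\ge1$. With probability at least $1-1/p$,
$$|(P_n-E)\varphi(x^Tu,x^TMx;\varepsilon)|\le C\Lambda\varrho\sqrt{\log p/n}$$
for all $u$ and $M$ with entrywise $\ell_1$ norms at most $\varrho$. This follows from symmetrization, vector contraction (Maurer, 2016) and the bounded differences inequality.

**(T3)** Let an $N\times N'$ matrix have independent centered entries, bounded by $\Lambda$ and with variances at most $\sigma^2$. With probability at least $1-(N+N')e^{-t}$, its operator norm is at most $C(\sigma\sqrt{t\max(N,N')}+\Lambda t)$ (Tropp, 2012).

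**Proof of Theorem 1**

*Upper bound.* We use a criterion modeled on regression depth (see Gao, 2020). Put $\alpha=h^{-1/k}$, and minimize over $s$-sparse $\beta$, to accuracy $h$,
$$V(\beta)=\sup_{\|u\|_0\le2s}\big|P_n\psi_\alpha(y-x^T\beta)\operatorname{sign}(x^Tu)\big|.$$
By (15) and (T1), $V(\beta^*)\le Ch^{1-1/k}$.

For any $s$-sparse $\beta$, take $u=\beta^*-\beta$. Monotonicity of $\psi_\alpha$ gives
$$V(\beta)+V(\beta^*)\ge\tfrac12\min(\kappa\|u\|_2,\alpha)\;P_n1\{|\varepsilon|\le\alpha/2,\ |x^Tu|\ge\kappa\|u\|_2/2\}.$$
By (14), Markov's inequality and (T1), the last factor is at least $c_0/2$, uniformly in $u$. At the minimizer, $\min(\kappa\|u\|_2,\alpha)\le Ch^{1-1/k}$. The right side is less than $\alpha$ for small $h$, so the bound follows.

*Lower bound.* Take $\exp(cs\log p)$ unit $s$-sparse vectors $v$ at mutual distance at least $1/2$, by the Varshamov–Gilbert lemma. Let $x$ be uniform on $\{-1,1\}^p$ and put $t=x^Tv$. Let $y=\alpha\operatorname{sign}(t)N$, where $N$ is Poisson with mean $\pi|t|$ and $\alpha=(3\sqrt r\pi)^{-1/k}$.

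Then $\beta^*=\alpha\pi v$ and $m(x)\le3\alpha^k\pi|t|$, so the law belongs to $\mathcal P$.

Given $x$, the response is a function of two independent Poisson variables with means $\pi t_+$ and $\pi t_-$. Their expected Kullback–Leibler divergence from two Poisson variables with mean $\pi$ is at most
$$\pi E[(t_+-1)^2+(t_--1)^2]\le3\pi.$$
For $\pi=c'h$ with $c'$ small, Fano's inequality gives error at least $\alpha\pi/4\ge ch^{1-1/k}$ with probability at least $1/2$. $\square$

**Proof of Theorem 2**

Write $\|u\|_*=\|u\|_2+\|u\|_1/\sqrt s$, and let $q',r'$ be the conjugate exponents of $q,r$.

We first bound the bias. Let $t=x^Tu$ with $\|u\|_*\le1$, so that $|t|\le\sqrt s$. By (15), Hölder's inequality and interpolation,
$$|E\psi_\alpha(\varepsilon)t|\le\alpha^{1-k}\|t\|_{L_{r'}}\le K\alpha^{1-k}s^{q\delta/2}.$$
If $\delta>0$, then $r<q'$ and $r/q'=1-r\delta$, so we also have
$$|E\psi_\alpha(\varepsilon)t|\le K\alpha\,\|\min(1,\alpha^{-k}m)\|_{L_{q'}}\le K\alpha^{1-k+kr\delta}.$$

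Since $\alpha^k\le n/\log p$, Bernstein's inequality gives
$$\|(P_n-E)\psi_\alpha(\varepsilon)x\|_\infty\le C\alpha^{1-k/2}\sqrt{h/s}$$
with probability at least $1-1/p$. Hence, for a suitable $C_1$,
$$|P_n\psi_\alpha(\varepsilon)x^Tu|\le C_1B(\alpha)\|u\|_*\quad\text{for all }u.$$

Put
$$D_n(u)=P_n[\ell_\alpha(\varepsilon-x^Tu)-\ell_\alpha(\varepsilon)+\psi_\alpha(\varepsilon)x^Tu]\ge0.$$
Let $u\neq 0$ lie on the segment from $0$ to $\hat\beta-\beta^*$. By convexity, the objective at $\beta^*+u$ is no larger than at $\beta^*$. Thus

$$D_n(u)\le C_1B(\alpha)\|u\|_*+\lambda(2\sqrt s\|u\|_2-\|u\|_1)=C_1B(\alpha)\Big(5\|u\|_2-\frac{\|u\|_1}{\sqrt s}\Big).\tag{16}$$

In particular, $\|u\|_1\le5\sqrt s\|u\|_2$. If also $\|u\|_2\le\alpha/2$, then
$$D_n(u)\ge\frac{\|u\|_2^2}2\,P_n\Big[1\{|\varepsilon|\le\alpha/2\}\min\Big\{\frac{(x^Tu)^2}{\|u\|_2^2},1\Big\}\Big]\ge c\|u\|_2^2.$$
The last step uses (14) and (T2), with $\alpha\ge4/c_0$ and $h$ small.

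With (16), this gives $\|u\|_2\le CB(\alpha)$ for every such $u$. Since $B(\alpha)/\alpha\le2\alpha^{-k/2}$, we have $CB(\alpha)<\alpha/2$ once $\alpha_*$ is large. The segment therefore never reaches norm $\alpha/2$, and both error bounds follow.

Finally, $\alpha^k=G^2/h$ lies between $1/h$ and $s/h$, and satisfies $\min\{\alpha^{kr},s^{q/2}\}^\delta\le G$. Hence $B(\alpha)\le2G^{2/k-1}h^{1-1/k}$. Also $B(\alpha_*)\le C$. $\square$

The proof of Theorem 3 rests on the following reduction.

**Lemma 1.** *In the setting of Theorem 5, let $\gamma=\eta^{1/8}$. Suppose the numbers $v_y$ satisfy*
$$\max\{E(\xi^2\mid y),1/n\}\le v_y\le\gamma^4s,\qquad E[v_y\xi^2]\le\gamma^4s^2/n.\tag{17}$$
*Consider the partite biclique problem that has, for each value $y$, $B_y=\lfloor\gamma m_y\rfloor$ parts of size $m_y=\lceil\gamma s/v_y\rceil$. A randomized polynomial-time map sends an instance planted on $S$ to a sample within total variation distance $o(1)$ of $P_S^{\otimes n}$.*

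*Proof.* Put $\omega=1/\log n$. Replace each one by a draw from $N(\omega,1)$. Replace each zero by a draw from the density proportional to $(2\phi(z)-\phi(z-\omega))_+$. The expression inside the positive part is nonnegative for $z\le\log2\cdot\log n$. So a fair bit is mapped to a standard normal variable, up to a total variation error smaller than any power of $1/n$.

Up to total variation $o(1)$, each part is therefore a matrix
$$W=W_0+\omega\,\mathbf e\,\mathbf 1_S^T.$$
Here $W_0$ is standard Gaussian, and $\mathbf e$ is the coordinate vector of the planted row.

Draw $y_1,\dots,y_n$ independently. By Markov's inequality, with probability $1-o(1)$ each value $y$ occurs at most $nP(y)/\gamma$ times. Distribute its occurrences evenly among its $B_y$ parts. Each part receives $N\le1+nP(y)/(\gamma B_y)$ observations.

For each such part, draw an $N\times m_y$ matrix $\Xi$ with independent entries from the law of $\xi$ given $y$. Rejection sampling does this efficiently, since $P(y)\ge n^{-2}$.

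We have $v_ym_y\le2\gamma s$ and $B_y\ge\gamma m_y/2\ge\gamma^2s/(2v_y)$. By (6) and (17),
$$\|E\Xi\|_{\rm op}^2=E(\xi\mid y)^2Nm_y\le v_ym_y+\frac{2nP(y)E(\xi\mid y)^2}{\gamma^2}\le C\gamma s,$$
$$E(\xi^2\mid y)\max(N,m_y)\le v_ym_y+\frac{2nP(y)v_yE(\xi^2\mid y)}{\gamma^3s}\le C\gamma s.$$
Also $\xi^2\le C\eta s$. By (T3), with probability $1-o(1)$ all the matrices $A=\Xi/(\omega\sqrt s)$ satisfy
$$\|A\|_{\rm op}^2\le C\gamma\log^4n\le1.$$
Output an arbitrary sample if one of these events fails.

Otherwise, take a fresh standard Gaussian matrix $W_1$ for each part, and give its $N$ observations the covariate rows
$$\operatorname{sign}\big(AW+(I-AA^T)^{1/2}W_1\big).$$
Given $A$, the matrix inside the sign is a standard Gaussian matrix plus $(\Xi\mathbf e)\mathbf 1_S^T/\sqrt s$. The entries of $\Xi\mathbf e$ were drawn independently from the law of $\xi$ given $y$. So the output can be coupled with a sample from $P_S^{\otimes n}$ so that the two agree outside the failure events. $\square$

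**Proof of Theorem 3**

*Estimation reveals the support.* Let $T$ index the $s$ largest coordinates of $\hat\beta$. Pair the elements of $S\setminus T$ with those of $T\setminus S$. Each pair contributes at least $\theta^2/(2s)$ to the squared error. Therefore

$$\|\hat\beta-\theta\mathbf 1_S/\sqrt s\|_2\le\theta/4\quad\Longrightarrow\quad|T\cap S|\ge7s/8.\tag{18}$$

*An estimator yields a test.* Suppose (17) holds and a polynomial-time estimator attains $\theta/4$. Run it on the output of Lemma 1. Declare the alternative if every part has a row with at least $7s/8$ ones in the columns $T$.

Under the alternative, Theorem 5(b) and (18) show that this happens with probability at least $3/4-o(1)$. Under the null, Hoeffding's inequality and a union bound over $T$ bound its probability by
$$p^s\prod_y\big(m_ye^{-9s/32}\big)^{B_y}=o(1),$$
since $B_y\ge\gamma^{-2}/2\gg\log p$.

The number of rows is polynomially related to $p$, and the reciprocal part sizes sum to $O(\gamma\log n)$. The test thus contradicts Assumption 3(b). It contradicts Assumption 3(a) if $v_y$ does not depend on $y$.

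*Part (ii).* Take the largest $L$ allowed by (5), and $v_y=E(\xi^2\mid y)+1/n$. Theorem 5(a) gives (17). Definition (3) can be rewritten as
$$\mathcal R=\min\{\sqrt s,h^{-b}\}^{q\delta(2/k-1)}\,h^{1-1/k}.$$
Hence $\theta_0\ge\sqrt\eta\,\mathcal R/(2\log p)$, and $\theta/4\ge n^{-5\zeta}\mathcal R$. As $\zeta$ can be arbitrarily small, (ii) follows.

*Part (i).* Take the largest $L$ that satisfies both (5) and $L\le s/\sqrt n$. Let $v_y=CL^2$ for every $y$, with $C$ large enough that $v_y$ bounds $\xi^2$. Then $E[v_y\xi^2]\le C\eta(\log n)s^2/n$, so (17) holds with equal parts.

For $1<a<2$, we have $L\ge n^{c_1}$, where $c_1>0$ does not depend on $\zeta$. So $\theta/4\ge n^ch^{1-1/k}$ when $\zeta$ is small enough. If $a\le1+1/(1+2b)$, then $(n/s)^b\le s/\sqrt n$. The extra restriction on $L$ is then void, and $\theta/4\ge n^{-5\zeta}\mathcal R$ as before.

*Part (iii).* Take $L$ as in (ii). We follow the average correlation method of Feldman et al. (2017). Under the reference law $Q$, let $y$ keep its distribution and let $x$ be uniform and independent of $y$. Put $w=\tanh(\nu/\sqrt s)$. Then
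$$f_S:=\frac{dP_S}{dQ}=E\Big[\prod_{j\in S}(1+wx_j)\Bigm|y\Big],$$
where the expectation is over $w$ with $x$ held fixed.

We have $|w|\le\min\{1,|\xi|/\sqrt s\}$ and $|w-2\phi(0)\xi/\sqrt s|\le\xi^2/s$. By (6), $E[E(w^j\mid y)^2]\le4\eta/n$ for every $j\ge1$. If $|S\cap S'|=d$, it follows that
$$E_Q[(f_S-1)(f_{S'}-1)]=\sum_{j=1}^d\binom djE\big[E(w^j\mid y)^2\big]\le2^d\,\frac{4\eta}n.$$

Suppose the algorithm makes at most $p^{C_0}$ queries. Two independent uniform supports share at least $d$ elements with probability at most $(s^2/p)^d$. Consider a family containing at least a fraction $p^{-C_0-1}$ of all supports. For a large enough constant $d_0$, its average correlation is at most
$$\frac{4\eta}n\Big(2^{d_0}+p^{2C_0+2}\sum_{d>d_0}(2s^2/p)^d\Big)\le\frac{C\eta}n.$$

Fix a query $g$. Apply the Cauchy–Schwarz inequality to the average of $f_S-1$ over such a family, treating positive and negative deviations separately. For all but a fraction $2p^{-C_0-1}$ of the supports,
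$$|E_{P_S}g-E_Qg|\le\sqrt{C\eta\,E_Qg(1-E_Qg)/n}.$$

Let $\bar g$ be the mean of $g$ under the exactly specified law in Theorem 5(b), and put $\Delta=|\bar g-E_Qg|$. For these supports,
$$\Delta\le n^{-2}+\sqrt{C\eta\{\bar g(1-\bar g)+\Delta\}/n}.$$
Hence $\Delta=o(1)\max\{1/n,\sqrt{\bar g(1-\bar g)/n}\}$, so $E_Qg$ is a valid oracle answer.

Fix the internal randomness of the algorithm and answer every query by $E_Qg$. The whole transcript is valid for all but a fraction $2/p$ of the supports. The output does not depend on $S$, so $|T\cap S|\ge7s/8$ for only an $o(1)$ fraction of them. Averaging over the internal randomness and using (18) completes the proof. $\square$

**Proof of Theorem 4**

By Theorem 2, we may assume $\beta^*\in\mathcal B$. Put $T=\tau^{-(1-1/k)/4}$, so that $\alpha\sqrt\tau=\alpha^{1-k}=T^{-2}$. For an iterate $\beta^j$, write
$$u=\beta^*-\beta^j,\qquad t=x^Tu,\qquad\psi=\psi_\alpha(\varepsilon+t),\qquad w=(1+x^TM_jx)^{-1}.$$

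The matrix $uu^T/(4R^2)$ belongs to $\mathcal M$. First-order optimality of $M_j$, followed by (T2), gives
$$P_n[w|\psi|t^2]\le4R^2P_n[w|\psi|\,x^TM_jx]\le4R^2P_n|\psi|\le C.$$
Since $|t-\psi_T(t)|\le t^2/T$,
$$g_j^Tu\ge P_n[w\psi\,\psi_T(t)]-C/T.$$

By (T2), the empirical average on the right differs from its expectation by at most $C\alpha T\sqrt\tau=C/T$, uniformly in $u$ and $M_j$.

For fixed $u$ and $M\in\mathcal M$, the identity $E(\varepsilon\mid x)=0$ gives
$$E[w\psi\,\psi_T(t)]\ge E[wt\psi_T(t)]-T\alpha^{1-k}E|\varepsilon+t|^k\ge c\|u\|_2^2-C/T.$$
For the last step, $E[x^TMx]\le K^2$. By (14), the event $\{|t|\ge\kappa\|u\|_2/2,\ x^TMx\le2K^2/c_0\}$ then has probability at least $c_0/2$.

Thus $g_j^T(\beta^*-\beta^j)\ge c\|\beta^*-\beta^j\|_2^2-C/T$ for every $j$.

Projection does not increase the distance to $\beta^*$, and $\|g_j\|_2^2\le\alpha^2p$. Expanding $\|\beta^{j+1}-\beta^*\|_2^2$ and summing over $j$ gives
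$$\frac1{pn^2}\sum_jg_j^T(\beta^*-\beta^j)\le\frac{(R^2+1)\alpha}{2n}\le\frac CT.$$
By convexity, $\|\bar\beta-\beta^*\|_2^2\le C/T$. $\square$
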